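\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hH}{\widehat H}
\newcommand{\ta}{\tilde a}

\title{AdamL reaches the optimum with constant hyperparameters:\\ Sharp rates and a critical loss exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdamL is a variant of Adam that divides the squared gradient by a power $\varphi$ of the current loss. Its known guarantee under the Polyak-{\L}ojasiewicz inequality excludes momentum and stops at a neighborhood of the optimum determined by the gradient noise. We prove that the loss scaling can remove this neighborhood while all hyperparameters stay constant. The analysis includes momentum and needs no bound on the gradients. Suppose that the optimal value is known and the learning rate is below a threshold independent of the target accuracy. For symmetric noise of finite variance and $\varphi\ge2$, the expected error of the last iterate is $\mathcal O(k^{-2/\varphi})$, which is $\mathcal O(1/k)$ at $\varphi=2$. For noise that vanishes at the optimum, convergence is linear at $\varphi=1$ and of order $k^{-2/(\varphi-1)}$ for $\varphi>1$; here symmetry can be replaced by taking $\beta_2$ close to one. Lower bounds show that these exponents are exact. They also show that, under persistent noise, convergence can fail if $1\le\varphi<2$ or if the noise is skewed.
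\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic gradient descent (SGD) and Adam \citep{kingma} are normally run with a learning rate schedule, because a constant learning rate leaves the iterates fluctuating around the optimum. The AdamL optimizer of \citet{xia} puts the loss into the second moment estimate, so that the steps shrink as the loss decreases. In their image classification experiments this replaces the manual reduction of the learning rate.

The existing theory does not capture this effect. Under the Polyak-{\L}ojasiewicz (PL) inequality, with bounded stochastic gradients and without momentum, \citet[Prop.~6]{xia} give a bound of the form
\begin{equation}\label{eq:old}
\E[f(\bx_k)-f^*]\le(1-c)^{k-k_0}\,\E[f(\bx_{k_0})-f^*]+\mathcal O(\sigma)+\mathcal O(\sigma^2),
\end{equation}
where $\sigma$ is the noise level and the last term does not vanish with the loss. Their result has two cases. The first requires the scaled loss to stay at or above one. The hypotheses of the second imply $\beta_2^{k-1}\ge16(1-\beta_2)$, so they hold for only finitely many $k$.

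\textbf{Prior Work.} The proof of \eqref{eq:old} builds on \citet{zaheer}. Among later results for Adam-type methods under the PL inequality, \citet{zhu} prove linear convergence to a noise ball with high probability, assuming two-sided bounds on the preconditioner. \citet{he} obtain the last-iterate rate $\mathcal O(1/k)$ for Adam by scheduling the learning rate and letting $\beta_2$ tend to one. Linear rates for deterministic Adam are given by \citet{vaswani}. With fixed $\beta_2$, Adam may converge to a wrong point \citep{reddi}. For quadratic problems with two-point data and decreasing learning rates, \citet{dereich} show that it finds the minimizer exactly when the data are symmetric.

Stepsizes proportional to $f(\bx_k)-f^*$ go back to Polyak. The closest predecessor of our $\mathcal O(1/k)$ bound is due to \citet{oberman}. They prove this rate for strongly convex objectives, using SGD without momentum and a scalar Polyak stepsize that involves the exact second moment of the stochastic gradient. The stochastic Polyak stepsize of \citet{loizou} converges linearly under interpolation and to a neighborhood otherwise, and \citet{schaipp} combine a rule of this kind with Adam.

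\textbf{Contribution of the paper.} We analyze AdamL with momentum and bias correction, for an affine scaling function clipped from above. Proposition~\ref{prop:linear} replaces \eqref{eq:old} by a family of bounds
\[
\E[f(\bx_k)-f^*]\le C\,\mathrm e^{-c\,r(d)\,k}\,(f(\bx_0)-f^*)+C\,d ,
\]
valid for all $k$ and all levels $d$ above a threshold $d_*$. Proposition~\ref{prop:exact} identifies regimes in which $d_*=0$. There a single constant learning rate attains every accuracy, at the rates in Table~\ref{tab:rates}. We know of no earlier last-iterate rate to the optimum, for nonconvex PL objectives and persistent noise, for an Adam-type method with constant hyperparameters. The lower bounds of Section~\ref{sec:lower} show that, under persistent symmetric noise, $\varphi=2$ is the smallest exponent $\varphi\ge1$ that guarantees convergence, and also the fastest one.

\begin{table}[ht]
\centering
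\caption{Worst-case expected error of AdamL with a small constant learning rate $\eta$ and known $f^*$. The precise conditions are in Propositions~\ref{prop:exact} and~\ref{prop:lower}.}\label{tab:rates}
\begin{tabular}{lll}
\toprule
Noise & Exponent & Error after $k$ steps\\
\midrule
vanishing at the optimum & $\varphi=1$ & $\exp(-\Theta(k))$\\
 & $\varphi>1$ & $\Theta(k^{-2/(\varphi-1)})$\\
persistent, symmetric & $1\le\varphi<2$ & floor of order $\eta^{2/(2-\varphi)}$\\
 & $\varphi\ge2$ & $\Theta(k^{-2/\varphi})$\\
persistent, skewed & $\varphi\ge1$ & floor that does not vanish with $\eta$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Outline.} Section~\ref{sec:alg} states the assumptions and collects basic properties of AdamL. Section~\ref{sec:conv} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} Vectors are bold and the subscript $k$ counts iterations. Squares, roots and quotients of vectors act entrywise. When one coordinate $i$ is fixed, we drop both the bold face and the index $i$. The norm $\|\cdot\|$ is Euclidean, and $\E_k$ is the expectation given the samples $\xi_0,\dots,\xi_{k-1}$. Outside Proposition~\ref{prop:lower}, the letters $c,C$, with or without an index, denote positive constants that depend only on $\beta_1$ and $\varphi$.

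\section{The AdamL optimization method}\label{sec:alg}
We minimize $f(\bx)=\E[F(\bx,\xi)]$ over $\mathbb R^n$, where $f^*=\inf f$ is finite. Write $\Delta(\bx)=f(\bx)-f^*$ for the gap and $\zeta_i(\bx,\xi)=\partial_iF(\bx,\xi)-\partial_if(\bx)$ for the noise.

\begin{assumption}\label{as:f}
There are $\mu,L>0$, $\sigma,\nu\ge0$ and $p\in[2,\infty]$ such that, for all $\bx,\by,\xi$ and $i$,
\begin{gather}
2\mu\,\Delta(\bx)\le\|\nabla f(\bx)\|^2,\label{eq:PL}\\
\|\nabla F(\bx,\xi)-\nabla F(\by,\xi)\|_\infty\le L\,\|\bx-\by\|_\infty,\label{eq:Lip}\\
\E[\zeta_i(\bx,\xi)]=0,\qquad\|\zeta_i(\bx,\cdot)\|_{L^p}\le\sigma+\nu\sqrt{\Delta(\bx)}.\label{eq:noise}
\end{gather}
\end{assumption}
The assumptions of \citet{xia} imply these. A Euclidean Lipschitz constant $L_2$ gives \eqref{eq:Lip} with $L=\sqrt n\,L_2$, and bounded stochastic gradients give \eqref{eq:noise} with $p=\infty$ and $\nu=0$. Under interpolation, meaning $\nabla F(\bx^*,\xi)=0$ at every minimizer, \eqref{eq:noise} holds with $p=\infty$, $\sigma=0$ and $\nu=2L\sqrt{2/\mu}$. This is because the distance from $\bx$ to the minimizers is at most $\sqrt{2\Delta(\bx)/\mu}$ \citep{karimi}. We call the noise \emph{symmetric} if each $\zeta_i(\bx,\cdot)$ has the same law as its negative, as for Gaussian noise or exact gradients.

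The spectral norm of a symmetric matrix is at most its $\infty$-norm. Applied to the Hessians of mollifications of $f$, this shows that $f$ is also $L$-smooth in the Euclidean norm. Hence $\|\nabla f\|^2\le2L\Delta$, so that $\mu\le L$ for nonconstant $f$, and
\begin{equation}\label{eq:smooth}
f(\bx+\bv)\le f(\bx)+\nabla f(\bx)^T\bv+\tfrac{nL}2\|\bv\|_\infty^2,\qquad\|\nabla f(\bx)\|_1^2\le2nL\,\Delta(\bx).
\end{equation}
In particular, $\sqrt\Delta$ is $\sqrt{nL/2}$-Lipschitz for $\|\cdot\|_\infty$.

\subsection{Algorithm}
Let $\xi_0,\xi_1,\dots$ be independent samples, $\bg_k=\nabla F(\bx_k,\xi_k)$, $\ba_k=\nabla f(\bx_k)$, $\Delta_k=\Delta(\bx_k)$ and $\ell_k=\ell(\Delta_k)$, where $\ell$ is the scaling function. From a deterministic $\bx_0$ and $\bmo_0=\bw_0=\mathbf 0$, AdamL computes
\begin{align*}
\bmo_{k+1}&=\beta_1\bmo_k+(1-\beta_1)\,\bg_k,&
\bw_{k+1}&=\beta_2\bw_k+(1-\beta_2)\frac{\bg_k^2}{\gamma\,\ell_k^{\varphi}}+\varepsilon\,\ell_k,\\
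\bx_{k+1}&=\bx_k-\eta\,b_k\frac{\bmo_{k+1}}{\sqrt{\bw_{k+1}}},&
b_k&=\frac{(1-\beta_2^{k+1})^{1/2}}{1-\beta_1^{k+1}}.
\end{align*}
It is convenient to set
\[
\theta=1-\beta_2,\qquad\alpha=\eta\sqrt\gamma,\qquad s(t)=\alpha\,\ell(t)^{\varphi/2},\qquad e(t)=\sqrt{\varepsilon\gamma/\theta}\;\ell(t)^{(1+\varphi)/2},
\]
and $s_k=s(\Delta_k)$, $e_k=e(\Delta_k)$. In each coordinate let $W_k=w_k/\eta^2$ and $V_k=s_k^2W_k$. Then
\begin{equation}\label{eq:update}
W_{k+1}=\beta_2W_k+\theta\,\frac{g_k^2+e_k^2}{s_k^2},\qquad x_{k+1}=x_k-b_k\frac{m_{k+1}}{\sqrt{W_{k+1}}}.
\end{equation}
Thus $s_k$ plays the role of Adam's learning rate, and $V_k$ that of its second moment estimate.

\subsection{Conditions on the hyperparameters}
\begin{assumption}\label{as:par}
We have $\eta,\gamma,\varepsilon>0$, $\varphi\ge1$, $\beta_1\ge0$ and $\max\{\frac12,\sqrt{\beta_1}\}\le\beta_2<1$. The scaling function is $\ell(t)=\min\{1,\rho+t/D\}$ with $\rho\in[0,1]$ and $0<\Delta_0\le D$.
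\end{assumption}
This is the rule $(f-f_{\min})/(f_{\max}-f_{\min})$ of \citet{xia}, clipped at one. The case $\rho=0$ means $f_{\min}=f^*$. Any other clipping level can be absorbed into $\gamma$ and $\varepsilon$. The default pair $(\beta_1,\beta_2)=(0.9,0.999)$ is allowed.

To state the condition on the learning rate, let $M=(\nu+\sqrt\mu)\sqrt D+\sqrt{\varepsilon\gamma/\theta}$ and
\[
N(y)=\sigma+\nu\sqrt y,\qquad H(y)=\sigma+M\sqrt{\rho+y/D},\qquad r(y)=\frac{\mu\,s(y)}{H(y)},\qquad J(y)=1+\sqrt{y/D}.
\]
Below, $c_0=c_0(\beta_1,\varphi)\le1$ is a sufficiently small constant. It is chosen last, and no other constant depends on it.

\begin{assumption}\label{as:step}
One of the following holds:
\begin{itemize}
\item[$(i)$] the noise is symmetric, and we put $\kappa=0$;
\item[$(ii)$] $\theta\le c_0$, and we put $\kappa=\theta^{1/2-1/p}$.
\end{itemize}
Moreover, $d_*\in[0,D]$ is such that
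\begin{equation}\label{eq:A}
n\big(\theta^{-2}L\,s(y)+\kappa N(y)\big)H(y)\le c_0\,\mu\,y\qquad\text{for all }y\in[d_*,D].
\end{equation}
\end{assumption}

We record some consequences. By definition,
\begin{equation}\label{eq:H}
H(y)\ge N(y)+e(y)+\sqrt{\mu y}.
\end{equation}
For $y\ge D$ we have $s(y)=s(D)$, while $N$, $H$ and $J$ exceed their values at $D$ by a factor of at most $\sqrt{y/D}$. Also $J\le2$ on $[0,D]$. So \eqref{eq:A} and \eqref{eq:H} give, for all $y\ge d_*$,
\begin{equation}\label{eq:A2}
n\big(\theta^{-2}L\,s(y)J(y)+\kappa N(y)\big)H(y)\le2c_0\mu y,\qquad nL\,s(y)J(y)\le2c_0\theta^2\sqrt{\mu y}.
\end{equation}
Taking $y=D$ and using $\mu\le L$, we get
\begin{equation}\label{eq:alpha}
\alpha\sqrt{nL}\le c_0\,\theta^2\sqrt D .
\end{equation}
Finally, $\mu s/(\sigma+M\sqrt\ell)$ is nondecreasing because $\varphi\ge1$, and it lies between $r$ and $Jr$. Therefore
\begin{equation}\label{eq:r}
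r(y)\ge r(d)/J(y)\qquad\text{for }y\ge d>0.
\end{equation}

\subsection{Slow variation and the second moment estimate}
A positive adapted process $X_k$ is \emph{$\delta$-slow} if $|\log(X_{k+1}/X_k)|\le\delta\theta$ on every path. Sums of $\delta$-slow processes are $\delta$-slow, and the parameters $\delta$ add under products and quotients. A slow process is bounded at each fixed time, so the expectations below are finite. Put
\[
Y_k=\Delta_k+d_*,\qquad\omega(y)=\exp\sqrt{y/D},\qquad\omega_k=\omega(Y_k),\qquad\hH_k=|a_k|+H(Y_k),
\]
where $\hH_k$ depends on the coordinate. The first lemma says that, however large the noise, one step changes the scaled loss only by a small factor.

\begin{lemma}\label{lem:slow}
Under Assumptions~\ref{as:f} and~\ref{as:par} and condition \eqref{eq:alpha}, the processes $Z_k=\rho D+\Delta_k$, $\ell_k$, $s_k$ and $\omega_k$ are $\frac1{100}$-slow. In every coordinate,
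\begin{equation}\label{eq:steps}
\frac{|m_{k+1}|}{\sqrt{W_{k+1}}}+|x_{k+1}-x_k|\le C_0\theta^{-1/2}s_k,\qquad\big|\sqrt{\Delta_{k+1}}-\sqrt{\Delta_k}\big|\le C\sqrt{nL/\theta}\;s_k.
\end{equation}
Under Assumption~\ref{as:step}, $Y_k$ and $\hH_k$ are $\frac1{100}$-slow as well.
\end{lemma}
\begin{proof}
Suppose that positivity and slowness hold up to time $k$. Then $W_{k+1}>0$, and for $j\le k$ we have $s_j\le\beta_2^{-(k-j)/2}s_k$ and $W_{k+1}\ge\theta\beta_2^{k-j}g_j^2/s_j^2$. Hence
\[
\frac{|m_{k+1}|}{\sqrt{W_{k+1}}}\le\sum_{j\le k}\frac{\beta_1^{k-j}|g_j|}{\sqrt{W_{k+1}}}\le\theta^{-1/2}s_k\sum_{l\ge0}(\beta_1/\beta_2)^l .
\]
Since $\beta_1/\beta_2\le\sqrt{\beta_1}$, $b_k\le1/(1-\beta_1)$ and $\sqrt\Delta$ is Lipschitz, \eqref{eq:steps} follows. The increments of $\sqrt{Z_k}$ and $\sqrt{Y_k}$ are no larger in modulus than that of $\sqrt{\Delta_k}$. As $\varphi\ge1$, we have $s_k\le\alpha\min\{1,\sqrt{Z_k/D}\}$. By \eqref{eq:alpha}, these increments are thus at most $Cc_0\theta\min\{\sqrt D,\sqrt{Z_k}\}$. For small $c_0$ this closes the induction for $Z_k,\ell_k,s_k$ and $\omega_k$.

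Under Assumption~\ref{as:step}, \eqref{eq:A2} and $s_k\le s(Y_k)$ bound the increments by $Cc_0\theta\sqrt{Y_k}$. So $Y_k$ is $\frac1{100}$-slow and $H(Y_k)$ is $\frac1{200}$-slow. Lastly, by \eqref{eq:A2} and \eqref{eq:H},
\begin{equation}\label{eq:lambda}
|a_{k+1}-a_k|\le\lambda_k:=C_0L\theta^{-1/2}s_k\le Cc_0\,\theta\,H(Y_k),
\end{equation}
which gives the claim for $\hH_k$.
\end{proof}
By \eqref{eq:Lip}, $\lambda_k$ also bounds $|\partial_iF(\bx_{k+1},\xi)-\partial_iF(\bx_k,\xi)|$ for every $\xi$. From here to the end of Section~\ref{sec:drift}, all three assumptions are in force. The next lemma takes the place of a bound on the stochastic gradients.

\begin{lemma}\label{lem:V}
If $X_k$ is $\frac1{10}$-slow, then $\E[X_kV_k/\hH_k^2]\le3\,\E[X_k]$.
\end{lemma}
\begin{proof}
We have $V_k=\theta\sum_{j<k}\beta_2^{k-1-j}(s_k/s_j)^2(g_j^2+e_j^2)$, and $\E_j[g_j^2+e_j^2]\le\hH_j^2$ by \eqref{eq:H}. With $l=k-j$, slowness gives $X_ks_k^2/\hH_k^2\le\mathrm e^{0.14\,\theta l}X_js_j^2/\hH_j^2$ and $X_j\le\mathrm e^{0.1\,\theta l}X_k$. Since $\beta_2^{l-1}\le2\mathrm e^{-\theta l}$, the left-hand side is at most $2\theta\sum_{l\ge1}\mathrm e^{-3\theta l/4}\,\E[X_k]\le3\,\E[X_k]$.
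\end{proof}

\section{Convergence analysis}\label{sec:conv}
Under persistent noise, the expected gain of one step near the optimum has order $s_k\Delta_k$. To reach the optimum with $s_k$ proportional to $\Delta_k$, we need error terms of order $s_k^2$. The stabilizer $e_k$ cannot provide this, since it vanishes with the loss. We therefore treat the dependence between the momentum and the denominator exactly to first order, and then estimate the remaining drift against slow weights.

\subsection{A correction for the momentum}
We subtract from $\bx_k$ the displacement that the stored momentum would still cause if all later gradients and losses were evaluated at $\bx_k$. This is the Poisson equation technique of stochastic approximation \citep{benveniste}. The resulting drift is related to the Adam vector field of \citet{dereichjentzen}.

Fix a coordinate $i$. Given $\bx$, let $g'_l=\partial_iF(\bx,\xi'_l)$ for fresh independent samples $\xi'_l$, and let $\E'$ be the expectation over these samples. With $s$ and $e$ evaluated at $\Delta(\bx)$, define
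\[
\cW_j(\bx,W)=\beta_2^{j+1}W+\frac{\theta}{s^2}\sum_{l=0}^j\beta_2^{j-l}\big((g'_l)^2+e^2\big),\qquad P_k(\bx,W)=\sum_{j\ge0}b_{k+j}\beta_1^j\,\E'\big[\cW_j(\bx,W)^{-1/2}\big].
\]
For $k\ge1$ let $U_k=\beta_1m_kP_k(\bx_k,W_k)$ and
\[
T_k=(1-\beta_1)\sum_{j\ge0}b_{k+j}\beta_1^j\,\E'\bigg[\frac{g'_0}{s_k\sqrt{\cW_j(\bx_k,W_k)}}\bigg],\qquad R_k=|a_k|\min\Big\{1,\frac{\lambda_k}{\sqrt{V_k}}\Big\}.
\]
The bounds $\cW_j\ge\beta_2^{j+1}W$ and $s^2\cW_j\ge\theta\beta_2^j(g'_0)^2$, together with \eqref{eq:steps}, give
\begin{equation}\label{eq:UT}
|U_k|\le C\theta^{-1/2}s_k,\qquad|T_k|\le C\theta^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:corr}
Let $\Phi_k=\Delta_k-\ba_k^T\bU_k$. There is a constant $C_1$ such that, with $\Gamma_k=a_kT_k-C_1\theta^{-1/2}R_k$ in each coordinate,
\[
\E_k[\Phi_{k+1}]-\Phi_k\le-s_k\sum_{i=1}^n\Gamma_{k,i}+C\theta^{-1}nL\,s_k^2\qquad(k\ge1).
\]
\end{lemma}
\begin{proof}
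Let $\widetilde U_{k+1}=\beta_1m_{k+1}P_{k+1}(\bx_k,W_{k+1})$. By \eqref{eq:update},
\[
x_k-x_{k+1}+\widetilde U_{k+1}=\big(\beta_1m_k+(1-\beta_1)g_k\big)\big(b_kW_{k+1}^{-1/2}+\beta_1P_{k+1}(\bx_k,W_{k+1})\big).
\]
Given the past, $(g_k,W_{k+1})$ has the law of $(g'_0,\cW_0(\bx_k,W_k))$. Also, $\cW_{j+1}(\bx,W)$ equals $\cW_j(\bx,\cW_0)$ computed with the samples shifted by one. Therefore
\begin{equation}\label{eq:poisson}
\E_k[x_k-x_{k+1}+\widetilde U_{k+1}]=U_k+s_kT_k .
\end{equation}

We next compare $U_{k+1}$ with $\widetilde U_{k+1}$. Using the same samples, let $\cW=\cW_j(\bx_k,W_{k+1})$ and $\cW'=\cW_j(\bx_{k+1},W_{k+1})$. Let $\cW''$ be formed with the gradients at $\bx_{k+1}$ but with $s_k$ and $e_k$. All three are at least $\beta_2^{j+1}W_{k+1}\ge\beta_2^{j+2}V_k/s_k^2$. With $\chi_k=|\log(\ell_{k+1}/\ell_k)|$ we have $|\log(\cW'/\cW'')|\le\varphi\chi_k$, and the triangle inequality gives $|\sqrt{\cW''}-\sqrt{\cW}|\le\lambda_k/s_k$. Hence
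\[
\big|(\cW')^{-1/2}-\cW^{-1/2}\big|\le C\beta_2^{-j}W_{k+1}^{-1/2}\big(\chi_k+\min\{1,\lambda_k/\sqrt{V_k}\}\big).
\]
Summing over $j$ and using \eqref{eq:steps}, we obtain
\begin{equation}\label{eq:Udiff}
|a_k|\,|U_{k+1}-\widetilde U_{k+1}|\le C_1\theta^{-1/2}s_k\,(|a_k|\chi_k+R_k).
\end{equation}
By Lemma~\ref{lem:slow}, $\chi_k\le|\log(Z_{k+1}/Z_k)|\le C\sqrt{nL/(\theta Z_k)}\,s_k$. So \eqref{eq:smooth} gives $\|\ba_k\|_1\chi_k\le C\theta^{-1/2}nLs_k$. Finally, by \eqref{eq:smooth},
\begin{align*}
\Phi_{k+1}-\Phi_k&\le-\ba_k^T(\bx_k-\bx_{k+1}+\widetilde\bU_{k+1}-\bU_k)+\ba_k^T(\widetilde\bU_{k+1}-\bU_{k+1})\\
&\qquad+(\ba_k-\ba_{k+1})^T\bU_{k+1}+\tfrac{nL}2\|\bx_{k+1}-\bx_k\|_\infty^2 .
\end{align*}
Apply \eqref{eq:poisson} and \eqref{eq:Udiff} to the first line. The second line is at most $C\theta^{-1}nLs_k^2$ by \eqref{eq:steps}, \eqref{eq:lambda} and \eqref{eq:UT}.
\end{proof}

\subsection{The drift in one coordinate}\label{sec:drift}
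Let $k_0=\lceil1/\theta\rceil$, so that $b_k\ge\frac12$ for $k\ge k_0$, and let $X_k=\omega_ks_k$. In case $(i)$ we use that an odd increasing function of a symmetrically perturbed gradient has a mean of the correct sign, as in \citet{bernstein} and \citet{dereich}. In case $(ii)$ we telescope inverse square roots of the second moment estimate, an idea familiar from \citet{chen}.

\begin{lemma}\label{lem:drift}
For each coordinate there are numbers $0\le Q_k\le C\theta^{-1}\E[X_k\hH_k]$ such that, for $k\ge k_0$,
\[
\E[X_k\Gamma_k]\ge c\,\E[X_ka_k^2/\hH_k]-C\,\E\big[X_k\big(\kappa N(Y_k)+\theta^{-2}Ls_k\big)\big]+Q_{k+1}-Q_k .
\]
\end{lemma}
\begin{proof}
For a constant $C_2\ge200$, put
\[
B_k=C_2\big(\kappa\sqrt\theta\,N(Y_k)+\lambda_k/\theta\big),\qquad\ta_k=|a_k|+B_k,\qquad X'_k=X_k\ta_k^2/\hH_k .
\]
Then $B_k$ is $\frac1{100}$-slow, and $B_k\le C\hH_k$ by \eqref{eq:H} and \eqref{eq:lambda}. Since $|a_{k+1}-a_k|\le\theta\ta_k/200$, the process $\ta_k$ is $\frac1{50}$-slow, and $X'_k$ is $\frac1{10}$-slow. It suffices to prove
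\begin{equation}\label{eq:goal}
\E[X_k\Gamma_k]\ge c\,\E[X'_k]-C\theta^{-1/2}\E[X_kB_k]+Q_{k+1}-Q_k .
\end{equation}
We omit the index $k$ where possible. Write $g'_0=a+\zeta$ and $s^2\cW_j(\bx_k,W_k)=A_j+\theta\beta_2^j(g'_0)^2$. Then $A_j\ge\beta_2^{j+1}V$ is independent of $g'_0$ under $\E'$, and $A_0=\beta_2V+\theta e^2$. The $j$th expectation in $T$ is $\E'[\psi_j(a+\zeta)]$, where
\[
\psi_j(u)=\frac{u}{(A_j+\theta\beta_2^ju^2)^{1/2}},\qquad\psi_j'(u)=\frac{A_j}{(A_j+\theta\beta_2^ju^2)^{3/2}}.
\]

\noindent\fbox{$(i)$} By symmetry,
\begin{equation}\label{eq:sym}
a\,\E'[\psi_j(a+\zeta)]=\tfrac a2\,\E'[\psi_j(\zeta+a)-\psi_j(\zeta-a)]\ge0 .
\end{equation}
Let $z_k$ be the smallest median of $|\zeta_i(\bx_k,\cdot)|$ and let $K_k=|a_k|+z_k$. In one step the noise changes by at most $2\lambda_k$ for every $\xi$, so $|K_{k+1}-K_k|\le3\lambda_k$. Consider the event
\[
\mathcal E=\{|g_{k-1}|\ge K_{k-1}\}\cap\{V_k\le30\hH_k^2\}.
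\]
By symmetry, its first part has probability at least $\frac14$ given the past at time $k-1$. Slowness of $X'$, Lemma~\ref{lem:V} and Markov's inequality yield
\begin{equation}\label{eq:event}
\E[X'_k\mathbf 1_{\mathcal E}]\ge\big(\tfrac14\mathrm e^{-\theta/5}-\tfrac1{10}\big)\E[X'_k]\ge\tfrac1{10}\E[X'_k].
\end{equation}
On $\mathcal E\cap\{|a|\ge B\}$ we have $K_{k-1}\ge K_k/2$, and so $V_k\ge\theta(s_k/s_{k-1})^2g_{k-1}^2\ge\theta K_k^2/8$. Thus $\theta K_k^2/16\le A_0\le31\hH^2$, which gives $\psi_0'\ge c/\hH$ on $[-K_k,K_k]$. Keeping in \eqref{eq:sym} only $j=0$ and $|\zeta|\le z_k$, we get $aT\ge c\,\ta^2/\hH$ on this event. Moreover $aT\ge0$ always, and $\ta^2/\hH\le CB$ on $\{|a|<B\}$. Hence
\begin{equation}\label{eq:aT}
aT\ge c\,\mathbf 1_{\mathcal E}\,\ta^2/\hH-CB .
\end{equation}

It remains to control $R_k$. Since $\lambda_k/s_k$ is constant,
\[
R_{k+1}\le\lambda_k+|a_k|\min\big\{1,\lambda_k(\beta_2V_k+\theta g_k^2)^{-1/2}\big\}.
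\]
The last term is always at most $\sqrt2R_k$. It is at most $\theta^{-1/2}\lambda_k$ when $|g_k|\ge|a_k|$, which has conditional probability at least $\frac12$. Using $X_{k+1}\le\mathrm e^{1/100}X_k$, we obtain
\[
\E[X_{k+1}R_{k+1}]\le\tfrac34\E[X_kR_k]+3\theta^{-1/2}\E[X_k\lambda_k].
\]
Set $Q_k=4C_1\theta^{-1/2}\E[X_kR_k]$, which has the required size because $R_k\le\hH_k$. The last inequality gives $C_1\theta^{-1/2}\E[X_kR_k]\le Q_k-Q_{k+1}+C\,\E[X_kB_k]$. Together with \eqref{eq:event} and \eqref{eq:aT}, this proves \eqref{eq:goal}.

\medskip
\noindent\fbox{$(ii)$} Let $c_2\le\frac1{200}$ be a small constant, take $C_2=1/c_2$, and require $c_0\le c_2$. Put
\[
G=\theta^{-1/p}N(Y),\qquad\tau=c_2\sqrt\theta\,\ta,\qquad S=V+\tau^2,\qquad\widehat A_j=A_j+\beta_2^{j+1}\tau^2\ge\beta_2^{j+1}S .
\]
Then $\lambda\le\tau$, and \eqref{eq:noise} gives $\E'[(|\zeta|-G)_+]\le\theta G\le c_2\ta$. Since $|\psi_j|\le(\theta\beta_2^j)^{-1/2}$, replacing $A_j$ by $\widehat A_j$ changes $\psi_j$ by at most $\tau(\theta\widehat A_j)^{-1/2}=c_2\ta\widehat A_j^{-1/2}$. Next, with $\Psi(u)=(\beta_2S)^{-1/2}-(\beta_2S+\theta u^2)^{-1/2}$,
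\[
0\le\widehat A_j^{-1/2}-(\widehat A_j+\theta\beta_2^ju^2)^{-1/2}\le\min\big\{\widehat A_j^{-1/2},\,\beta_2^{-j/2}\Psi(u)\big\},
\]
because the middle expression decreases in $\widehat A_j$. Using $\E'[g'_0]=a$ and $|g'_0|\le\ta+G+(|\zeta|-G)_+$, we find
\begin{equation}\label{eq:gen}
a\,\E'[\psi_j(g'_0)\mid A_j]\ge|a|\,(|a|-2c_2\ta)\,\widehat A_j^{-1/2}-\beta_2^{-j/2}\,\ta(\ta+G)\,\E_k[\Psi(g_k)] .
\end{equation}

Suppose that $|a|\ge B$. Then $|a|(|a|-2c_2\ta)\ge\ta^2/8$, and we keep this positive term only for $j=0$. By \eqref{eq:update} and slowness, $V\ge\theta e^2/2$, so $\widehat A_0\le3S$. Also, $\lambda\le\tau$ gives $\theta^{-1/2}R\le\sqrt2\,c_2\ta^2/\sqrt S$. If instead $|a|<B$, then both $|\Gamma|$ and $\ta^2/\sqrt S\le\ta^2/\tau$ are at most $C\theta^{-1/2}B$. For small $c_2$ we therefore have, in either situation,
\begin{equation}\label{eq:Gamma}
\Gamma\ge c_3\,\ta^2/\sqrt S-C_3\,\ta(\ta+G)\,\E_k[\Psi(g_k)]-C\theta^{-1/2}B,
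\end{equation}
where $c_3$ and $C_3$ do not depend on $c_2$.

Let $I_k=X_k\ta_k(\ta_k+G_k)/\sqrt{S_k}$. Its numerator is $\frac6{100}$-slow, and $S_{k+1}\ge\mathrm e^{-\theta/25}(\beta_2S_k+\theta g_k^2)$. Hence
\[
X_k\ta_k(\ta_k+G_k)\Psi(g_k)\le(1+\theta)I_k-(1-\theta)I_{k+1}=\beta_2(I_k-I_{k+1})+2\theta I_k .
\]
Since $\theta\le c_2$ and $\theta G\le c_2\ta$, we have $2\theta I_k\le4c_2X_k\ta_k^2/\sqrt{S_k}$. Fix $c_2$ so that also $4c_2C_3\le c_3/2$, and set $Q_k=C_3\beta_2\E[I_k]$. This has the required size, because $I_k\le X_k(\ta_k+G_k)/(c_2\sqrt\theta)$ and $G_k\le\theta^{-1/2}\hH_k$. Now \eqref{eq:Gamma} gives \eqref{eq:goal} with $\E[X'_k(S_k/\hH_k^2)^{-1/2}]$ in place of $\E[X'_k]$. Lemma~\ref{lem:V} shows that $\E[X'_kS_k/\hH_k^2]\le C\,\E[X'_k]$. Jensen's inequality for the probability measure with density proportional to $X'_k$ completes the proof.
\end{proof}

\subsection{Convergence results for AdamL}
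We begin with monotonicity. The steps are bounded while the gap is not, so we weight large gaps exponentially, in the spirit of \citet{hajek}. Let $\Lambda(y)=\int_0^y\omega(t)\,dt\ge y$. The derivative of $y\,\omega(y)/J(y)$ is $\frac12\omega(y)(1+J(y)^{-2})$, and hence
\begin{equation}\label{eq:Lam}
y\,\omega(y)/J(y)\le\Lambda(y)\le2\,y\,\omega(y)/J(y).
\end{equation}

\begin{proposition}\label{prop:mono}
Under Assumptions~\ref{as:f}--\ref{as:step}, there are numbers $u_k$, $k\ge k_0$, such that $\frac12\E[\Lambda(Y_k)]\le u_k\le2\,\E[\Lambda(Y_k)]$ and
\begin{equation}\label{eq:mono}
u_{k+1}\le u_k-c\,\E\Big[\frac{\mu\,\omega_ks_k}{H(Y_k)}\,(\Delta_k-d_*)\Big].
\end{equation}
In particular, $u_k$ is decreasing if $d_*=0$.
\end{proposition}
\begin{proof}
Put $\Xi_k=\Lambda(Y_k)-\omega_k\ba_k^T\bU_k$ and $u_k=\E[\Xi_k]+\sum_iQ_{k,i}$. By \eqref{eq:UT}, Lemma~\ref{lem:drift} and \eqref{eq:smooth},
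\[
\big|u_k-\E[\Lambda(Y_k)]\big|\le C\theta^{-1}\E\big[\omega_ks_k\big(\sqrt{nLY_k}+nH(Y_k)\big)\big]\le Cc_0\,\E[\omega_kY_k/J(Y_k)],
\]
where the last step uses \eqref{eq:A2} and $\mu\le L$. The first claim now follows from \eqref{eq:Lam}.

By convexity of $\Lambda$,
\[
\Xi_{k+1}-\Xi_k\le\omega_k(\Phi_{k+1}-\Phi_k)+(\omega_{k+1}-\omega_k)(Y_{k+1}-Y_k-\ba_{k+1}^T\bU_{k+1}).
\]
By Lemma~\ref{lem:slow} and \eqref{eq:UT}, the two factors of the last product are bounded in modulus by $C\omega_k\sqrt{nL/(\theta D)}\,s_k$ and $C\sqrt{nLY_k/\theta}\,s_k$. The product is thus at most $C\theta^{-1}nL\,\omega_ks_k^2J(Y_k)$. By \eqref{eq:PL} and \eqref{eq:H},
\[
\sum_i\frac{a_{k,i}^2}{\hH_{k,i}}\ge\frac{\|\ba_k\|^2}{\|\ba_k\|+H(Y_k)}\ge\frac{2\mu\Delta_k}{\sqrt{2\mu\Delta_k}+H(Y_k)}\ge\frac{\mu\Delta_k}{2H(Y_k)}.
\]
Lemmas~\ref{lem:corr} and~\ref{lem:drift} therefore give
\[
u_{k+1}\le u_k-\E\Big[\omega_ks_k\Big(c_4\frac{\mu\Delta_k}{H(Y_k)}-Cn\big(\kappa N(Y_k)+\theta^{-2}Ls_kJ(Y_k)\big)\Big)\Big].
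\]
By \eqref{eq:A2}, the term with the factor $Cn$ is at most $\frac{c_4}2\mu Y_k/H(Y_k)$ when $c_0$ is small. Since $\Delta_k-\frac12Y_k=\frac12(\Delta_k-d_*)$, this is \eqref{eq:mono}.
\end{proof}

The next result is the counterpart of \eqref{eq:old}. The level $d$ belongs to the analysis only, and the algorithm does not depend on it.

\begin{proposition}\label{prop:linear}
Under Assumptions~\ref{as:f}--\ref{as:step}, for every positive $d\in[d_*,D]$ and every $k\ge0$,
\begin{equation}\label{eq:linear}
\E[\Delta_k]\le C\,\mathrm e^{-c\,r(d)\,k}\,\Delta_0+C\,d .
\end{equation}
If $d_*=0$, then also $\Delta_k\to0$ almost surely.
\end{proposition}
\begin{proof}
Let $t\ge0$ and $y=t+d_*>0$. We claim that
\begin{equation}\label{eq:point}
\frac{\mu\,\omega(y)s(t)}{H(y)}\,(t-d_*)\ge c\,r(d)\Lambda(y)-C\,r(d)\,d .
\end{equation}
If $t\ge2d$, then $t-d_*\ge y/3$ and $\ell(y)\le\frac32\ell(t)$. The left-hand side is then at least $c\,r(y)\,y\,\omega(y)$, and \eqref{eq:r} and \eqref{eq:Lam} apply. If $t<2d$, then $\Lambda(y)\le Cd$. The left-hand side is negative only if $t<d_*$, and then it is at least $-Cr(d_*)d_*\ge-2Cr(d)d$ by \eqref{eq:r}. This proves \eqref{eq:point}. By Proposition~\ref{prop:mono},
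\begin{equation}\label{eq:rec}
u_{k+1}\le u_k-c\,r(d)\,(u_k-Cd)\qquad(k\ge k_0).
\end{equation}
From \eqref{eq:r} and \eqref{eq:alpha} we get $r(d)\le2r(D)\le2\alpha\sqrt{\mu/D}\le2c_0\theta^2$, so $r(d)k_0\le1$. Slowness gives $Y_k\le2Y_0\le4D$ for $k\le k_0$, and hence $u_{k_0}\le C(\Delta_0+d_*)$. Iterating \eqref{eq:rec} proves \eqref{eq:linear}.

If $d_*=0$, summing \eqref{eq:mono} shows that $\sum_k\omega_kr(\Delta_k)\Delta_k$ is almost surely finite. By \eqref{eq:r} and $\omega\ge J$, each term with $\Delta_k\ge d$ is at least $r(d)d$. So for every $d>0$ there are only finitely many such terms.
\end{proof}

Condition \eqref{eq:A} can be checked through the single number
\[
h=\frac{n\big(\theta^{-2}L\,\eta\sqrt\gamma+\kappa N(D)\big)H(D)}{\mu D}.
\]
The left-hand side of \eqref{eq:A} is nondecreasing in $y$, so $d_*=hD/c_0$ is admissible whenever $h\le c_0$. For arbitrary bounded noise and any $\rho$, this gives linear convergence, with momentum and for all $k$, to a level of order $n(\theta^{-2}L\alpha+\sqrt\theta\,\sigma)(\sigma+M)/\mu$. Our main result exploits the decay of $s(y)$ to do better.

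\begin{proposition}\label{prop:exact}
Let Assumptions~\ref{as:f} and~\ref{as:par} hold with $\rho=0$. Suppose that case $(i)$ or $(ii)$ of Assumption~\ref{as:step} applies and that $h\le c_0$. Put $r_0=\mu\eta\sqrt\gamma/(\sigma+M)$, and for $q>0$ consider the bound
\begin{equation}\label{eq:poly}
\E[\Delta_k]\le C\,D\,\big((D/\Delta_0)^q+r_0k\big)^{-1/q}\qquad\text{for all }k\ge0 .
\end{equation}
\begin{itemize}
\item[$(a)$] If the noise is symmetric and $\varphi\ge2$, then \eqref{eq:poly} holds with $q=\varphi/2$.
\item[$(b)$] If $\sigma=0$ and $\varphi>1$, then \eqref{eq:poly} holds with $q=(\varphi-1)/2$. If $\sigma=0$ and $\varphi=1$, then $\E[\Delta_k]\le C\mathrm e^{-cr_0k}\Delta_0$.
\item[$(c)$] If the noise is symmetric and $1\le\varphi<2$, then \eqref{eq:linear} holds with $d=D(h/c_0)^{2/(2-\varphi)}$.
\end{itemize}
In $(a)$ and $(b)$, $f(\bx_k)\to f^*$ almost surely.
\end{proposition}
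\begin{proof}
For symmetric noise we may take $\kappa=0$, and the left-hand side of \eqref{eq:A} is at most $h\mu D(y/D)^{\varphi/2}$. This proves $(c)$. It also shows that $d_*=0$ is admissible in $(a)$, where $r(d)\ge r_0(d/D)^{\varphi/2}$ for $d\le D$. If $\sigma=0$, then $N$ and $H$ are proportional to $\sqrt y$, and $s(y)\le\alpha\sqrt{y/D}$. The left-hand side of \eqref{eq:A} is then at most $h\mu y$. So $d_*=0$ is admissible in $(b)$, and $r(d)=r_0(d/D)^{(\varphi-1)/2}$. Almost sure convergence follows from Proposition~\ref{prop:linear}, and so does the linear rate, by letting $d\to0$.

In the remaining cases $r(d)\ge r_0(d/D)^q$ with $q>0$, and $0<u_k\le u_{k_0}\le C\Delta_0\le CD$. We may thus apply \eqref{eq:rec} with $d$ equal to a small constant times $u_k$. This gives $u_{k+1}\le u_k(1-cr_0(u_k/D)^q)$. Since $(1-x)^{-q}\ge1+qx$ on $[0,1)$,
\[
(D/u_{k+1})^q\ge(D/u_k)^q+c\,q\,r_0 .
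\]
Sum from $k_0$ and use $\E[\Delta_k]\le2u_k$ and $r_0k_0\le1\le(D/\Delta_0)^q$. This proves \eqref{eq:poly} for $k\ge k_0$. For $k<k_0$ it follows from $\Delta_k\le2\Delta_0$.
\end{proof}

For symmetric noise, $h\le c_0$ is just an upper bound on $\eta$. With $\varphi=2$ and the largest admissible $\eta$, part $(a)$ reads
\[
\E[f(\bx_k)-f^*]\le\frac{C}{c_0(1-\beta_2)^2}\cdot\frac{L\,n(\sigma+M)^2}{\mu^2\,k}.
\]
Apart from the first factor, this has the form of the bound for SGD with a tuned decreasing stepsize \citep{karimi}, with $n(\sigma+M)^2$ in the role of the second moment of the gradient. For nonsymmetric noise with $\sigma=0$ and $p>2$, which includes interpolation, one meets $h\le c_0$ by keeping $\varepsilon\gamma\le\theta\mu D$ and taking first $\theta$ and then $\eta$ small.

\section{Lower bounds}\label{sec:lower}
The rates in Proposition~\ref{prop:exact}$(b)$ are attained on every problem. Indeed, for $\rho=0$, Lemma~\ref{lem:slow} gives $\Delta_k\ge\mathrm e^{-\theta k/100}\Delta_0$ on every path. For $\varphi>1$, \eqref{eq:steps} and the mean value theorem give
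\[
\Delta_k^{-(\varphi-1)/2}\le\Delta_0^{-(\varphi-1)/2}+C\alpha\sqrt{nL/\theta}\,D^{-\varphi/2}\,k .
\]
For persistent noise, a quadratic function and the setting $\beta_1=0$ of \citet{xia} suffice. The proof uses negative powers of the distance to the optimum, as in the transience criteria of \citet{lamperti}.

\begin{proposition}\label{prop:lower}
Let $F(\bx,\xi)=\frac12\|\bx\|^2+\xi^T\bx$, and let Assumption~\ref{as:par} hold with $\beta_1=0$, $\rho=0$ and $D=1$. There are $\eta_0,c,C>0$, depending only on $n,\beta_2,\gamma,\varepsilon$ and $\varphi$, such that the following hold for $\eta\le\eta_0$.
\begin{itemize}
\item[$(a)$] If $\xi$ is uniform on $\{-1,1\}^n$ and $\varphi\ge2$, then $\E[\Delta_k]\ge(\Delta_0^{-\varphi/2}+C\eta k)^{-2/\varphi}$.
\item[$(b)$] If $\xi$ is uniform on $\{-1,1\}^n$, $n\ge5$ and $1\le\varphi<2$, then $\Prob(\Delta_k\to0)=0$ and $\limsup_k\E[\Delta_k]\ge c\,\eta^{2/(2-\varphi)}$.
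\item[$(c)$] If $n=1$, $x_0>0$, $\Prob(\xi=2)=\frac13$ and $\Prob(\xi=-1)=\frac23$, then $\Prob(\Delta_k\to0)=0$ and $\limsup_k\E[\Delta_k]\ge c$.
\end{itemize}
\end{proposition}
\begin{proof}
For small $\eta$, Lemma~\ref{lem:slow} applies. Thus $\Delta_k$ and $s_k$ are $\frac1{100}$-slow, and with $\varrho=\|\bx_k\|$ we have $\|\bx_{k+1}-\bx_k\|\le Cs_k\le C\eta\min\{1,\varrho\}$. In each coordinate,
\begin{equation}\label{eq:avg}
\frac{s_k^2W_{k+1}}{b_k^2}=\sum_{j=0}^k\pi_j\frac{s_k^2}{s_{k-j}^2}\,(g_{k-j}^2+e_{k-j}^2),\qquad\pi_j=\frac{\theta\beta_2^j}{1-\beta_2^{k+1}} .
\end{equation}
The number $\Theta_k=\sum_j\pi_js_k^2/s_{k-j}^2$ lies in $[c,C]$, is the same for all coordinates, and is known before $\xi_k$ is drawn. Put $\tilde s_k=s_k/\sqrt{\Theta_k}$.

Let $\xi$ be uniform on $\{-1,1\}^n$. For $\varrho\le1$, slowness gives $g_{k-j}^2+e_{k-j}^2=1+\mathcal O(\mathrm e^{\theta j/100}\varrho)$, so \eqref{eq:avg} equals $\Theta_k+\mathcal O(\varrho)$. For $\varrho$ below a constant $\varrho_0$, it follows that
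\[
\bx_{k+1}=\bx_k-\tilde s_k\,(\xi_k+\mathcal O(\varrho)).
\]
The Laplacian of $\|\bx\|^{-2q}$ is $2q(2q+2-n)\|\bx\|^{-2q-2}$. For $q\in\{1,\varphi/2\}$, Taylor's formula with a third-order remainder therefore yields
\begin{equation}\label{eq:bessel}
\E_k[\Delta_{k+1}^{-q}]-\Delta_k^{-q}\le\Delta_k^{-q}\Big(Cs_k+\big(q(2q+2-n)+C\eta\big)\frac{\tilde s_k^2}{\varrho^2}\Big).
\end{equation}
For $\varrho>\varrho_0$, the left-hand side is at most $C\Delta_k^{-q}s_k$, and $\tilde s_k^2/\varrho^2\le Cs_k$. So \eqref{eq:bessel} holds for all $\varrho$ after the first constant is enlarged.

\medskip
\noindent\fbox{$(a)$} Take $q=\varphi/2$. Since $s_k\le\alpha\Delta_k^{q}$ and $s_k\le\alpha\Delta_k$, the right-hand side of \eqref{eq:bessel} is at most $C\eta$. Hence $\E[\Delta_k^{-q}]\le\Delta_0^{-q}+C\eta k$, and Jensen's inequality gives the claim.

\medskip
\noindent\fbox{$(b)$} Take $q=1$ and put $\Upsilon_k=s_k/\Delta_k$. For $n\ge5$ and small $\eta$, the right-hand side of \eqref{eq:bessel} is at most $C\Upsilon_k-c\Upsilon_k^2\le C'-\Upsilon_k$, with $C'$ independent of $\eta$. Summing over $k$, we get
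\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}\E[\Upsilon_k]\le C'.
\]
For $\Delta_k\le1$ we have $\Upsilon_k=\alpha\Delta_k^{\varphi/2-1}$. So $\Delta_k\to0$ implies $\Upsilon_k\to\infty$, and by Fatou's lemma this has probability zero. Moreover, $\Upsilon_k\ge2C'$ whenever $\Delta_k\le d:=(\alpha/(2C'))^{2/(2-\varphi)}$. Thus $\limsup_k\Prob(\Delta_k>d)\ge\frac12$, which proves the claim.

\medskip
\noindent\fbox{$(c)$} Since $|x_{k+1}-x_k|\le C\eta|x_k|$, all iterates are positive. For $x_k\le\frac12$, slowness and the boundedness of $\xi$ show that $A=\beta_2V_k+\theta e_k^2$ lies in $[0,C]$. We have $\E_k[x_{k+1}-x_k]=-b_ks_k\,\phi(x_k,A)$, where
\[
\phi(x,A)=\E\Big[\frac{x+\xi}{\sqrt{A+\theta(x+\xi)^2}}\Big],\qquad\phi(0,A)=\frac23\Big(\frac1{\sqrt{A+4\theta}}-\frac1{\sqrt{A+\theta}}\Big)<0 .
\]
The function $\phi$ is continuous on the compact set $[0,\frac12]\times[0,C]$, and $b_k\ge\sqrt\theta$. So there is $\varrho_1\in(0,\frac12]$, independent of $\eta$, such that $\E_k[x_{k+1}-x_k]\ge cs_k$ for $x_k\le\varrho_1$. In this region, for small $\eta$,
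\[
\E_k[x_{k+1}^{-\varphi}]-x_k^{-\varphi}\le-c\,s_kx_k^{-\varphi-1}+Cs_k^2x_k^{-\varphi-2}\le-c'\eta
\]
with $c'>0$ independent of $\eta$. By optional stopping, every stay in $(0,\varrho_1]$ is almost surely finite, so $\Prob(\Delta_k\to0)=0$. For $x_k>\varrho_1$ the same difference is at most $C\eta$. Summing over $k$ and using $x_k^{-\varphi}>0$, we obtain $\limsup_k\Prob(x_k>\varrho_1)\ge c'/(c'+C)$, which proves the claim.
\end{proof}

Parts $(a)$ and $(b)$ match parts $(a)$ and $(c)$ of Proposition~\ref{prop:exact}, including the dependence on $\eta$. Part $(c)$ shows that the bias found by \citet{dereich} for Adam survives the loss scaling. Hence symmetry cannot be dropped from Proposition~\ref{prop:exact}$(a)$.

\section{Conclusion}\label{sec:concl}
The loss scaling of AdamL can replace a learning rate schedule. With constant hyperparameters and momentum, the method reaches the optimal value of a PL objective at rate $\mathcal O(1/k)$ under persistent symmetric noise when $\varphi=2$, and linearly under vanishing noise when $\varphi=1$. Larger exponents give slower polynomial rates, which we have determined exactly. Under persistent noise, a smaller exponent or a skewed distribution can prevent convergence.

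Like the analysis of \citet{xia}, ours uses the exact loss $f(\bx_k)$, and the convergence to the optimum uses $f^*$. We have treated clipped affine scaling functions and $\varphi\ge1$, and we have not optimized the dependence on $n$ and $1-\beta_2$. The behavior of AdamL with mini-batch losses remains open.

\end{document}
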